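# A Short Correctness Proof for Monitoring Distributed Cyber-Physical Systems Without a Global Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koll and Abbas gave two offline monitors for DiSTL, a fragment of Signal Temporal Logic interpreted over agents whose clocks drift within a known bound. Their main theorem says that the monitors enclose the set of satisfying cuts, one from inside and one from outside. We give a short, self-contained proof for all DiSTL formulas and all choices of approximating boxes. We make three boundary conventions explicit and show that each is needed: every cut lies on a retiming, blocks are disjoint, and faces of every dimension are searched. The proof shows, by a single use of coordinatewise maximum and minimum, that the subroutine for Until is exact on unions of boxes. Both inclusions then follow by monotonicity. When each atom changes truth value finitely often, the same argument shows that finitely many suitable boxes make the outer monitor exact. An example shows that the inner monitor need not converge.

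## 1 Introduction: Two Inclusions From One Identity

The agents of a distributed Cyber-Physical System (CPS) timestamp their signals with local clocks. Under *partial synchrony*, each clock stays within $\varepsilon$ of a reference time, but its drift is otherwise unknown. A possible global moment, or *cut*, is then a vector of clock readings. A possible execution is a strictly increasing curve of cuts.

Koll and Abbas [1] study the *satdomain* $[\![\varphi]\!]$ of a DiSTL formula $\varphi$: the set of cuts at which some possible execution satisfies $\varphi$. Their main result [1, Thm. 3] is that two monitors enclose it:

$$\mathsf{mon}_{in}(\varphi)\subseteq[\![\varphi]\!]\subseteq\mathsf{mon}_{out}(\varphi).$$

The difficulty lies in the Until operator. Both monitors replace its operands by unions of boxes, divide these into blocks, and run a backward search called MoveBack. The search tests separately that two blocks are connected and that two points in them are a suitable time apart. Until requires a single curve that meets both conditions.

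We show that the separate tests suffice. Given a chain of blocks and ordered points in its first and last blocks, take *any* point of the second block and clamp it between the two given points. The result stays in the second block, so the step can be repeated to build the curve. Hence MoveBack computes Until exactly on the boxes it receives, and the theorem follows because every step of the monitors is monotone.

*Related work.* The closest work, and the only earlier proof we know, is [1]. It derives recursive equations for satdomains operator by operator, proves closure properties of polytopes, and follows the search to obtain the outer inclusion. The inner inclusion is left to analogous reasoning, although it needs the converse step of building a curve from the search. Here one identity gives both inclusions, with no polytope theory and no formulas for retimings. The monitors, the description of Until by curves, the reduction of Always to Until, and the passage from a curve to a chain of blocks all come from [1].

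Signal Temporal Logic (STL) is due to Maler and Nickovic [2]. Retimings and solver-based monitors for partially synchronous signals appear in [3, 4]. Several of our tools are familiar. Consistent cuts form a lattice [5], a fact used in dense time for conjunctive predicates in [6]. Predecessor operators for Until are standard in timed model checking [7]. Monotone curves are analyzed cell by cell in the computation of the Fréchet distance [8] and in directed topology [9]. Yang et al. [10] turn the lattice of a partially synchronous trace into a timed automaton to check formulas without nested modalities. Dividing reference time at the event times shifted by $\pm\varepsilon$, as we do in Section 5, is the canonical segmentation of Bonakdarpour et al. [11].

*Contributions.* Under the boundary conventions of Sections 2.1 and 4.2, we:

1. Prove that MoveBack is exact on finite unions of boxes, and deduce the main theorem of [1] (Theorem 2).
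2. Show that the outer monitor is exact for a suitable finite choice of boxes, provided each atom changes truth value finitely often (Theorem 3).
3. Show that the inner monitor cannot always be made arbitrarily tight, contrary to a remark in [1] (Example 1).

*Organization.* Sections 2 and 3 give the definitions. Section 4 contains the whole proof of the main theorem. Section 5 treats precision, and Section 6 concludes. The appendices relate satdomains to STL satisfaction and justify the conventions.

## 2 Preliminaries

There are $N$ agents. We put $d=N+1$ and $[N]=\{1,\dots,N\}$. The $i$-th coordinate of $v\in\mathbb R^d$ is $v[i]$, and $\mathbf 1$ is the all-ones vector. The order $\le$ and the operations $\max$ and $\min$ are coordinatewise. We write $u\prec v$ if $u[i]<v[i]$ for every $i$, and $u\preceq v$ if $u\prec v$ or $u=v$. For sets, $X\ominus X'=\{u-v\mid u\in X,\ v\in X'\}$.

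A *box* is a product of $d$ intervals. These may be open, closed, half-open, unbounded or single points.

### 2.1 Signal Model

A *distributed signal* $E=(x_n)_{n\in[N]}$ consists of functions $x_n:\mathbb R_{\ge0}\to\mathbb R$ of local time. Fix the skew bound $\varepsilon>0$. A *retiming* $\rho=(\rho_n)_{n\in[N]}$ consists of continuous, strictly increasing functions on $\mathbb R_{\ge0}$ with $\rho_n(0)=0$ and $|\rho_n(\omega)-\omega|\le\varepsilon$. It gives the synchronous trace $E_\rho=(x_n\circ\rho_n)_{n\in[N]}$. Its *graph* consists of the points $(\rho_1(\omega),\dots,\rho_N(\omega),\omega)$.

The set of *cuts* is

$$\Delta=\{\mathbf 0\}\cup\{C\in\mathbb R_{>0}^d \mid |C[n]-C[d]|\le\varepsilon\text{ for all }n\in[N]\}.$$

The band used in [1] also contains vectors with some, but not all, coordinates zero. No retiming passes through them, and our first convention is to omit them (Appendix B).

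The set $\Delta$ is convex and closed under adding $\delta\mathbf 1$ for $\delta\ge0$. It is also closed under $\max$ and $\min$, because $|\max(s,t)-\max(s',t')|\le\max(|s-s'|,|t-t'|)$, and likewise for $\min$.

**Definition 1 (Path).** A *path* from $C$ to $C'$ is a continuous curve in $\mathbb R^d$ with these endpoints that increases strictly in every coordinate. A single point is also a path. The *duration* of the path is $C'[d]-C[d]$.

Paths can be concatenated, and the segment from $C$ to $C'$ is a path whenever $C\preceq C'$. Moreover:

> **(P)** The paths in $\Delta$ are exactly the compact pieces of graphs of retimings.

Indeed, a path in $\Delta$ becomes such a graph when we prepend the segment from $\mathbf 0$ and append the ray in direction $\mathbf 1$.

### 2.2 Signal Temporal Logic (STL)

On a synchronous trace, the atom $p_n$ holds at time $t$ if the $n$-th component is at least a given threshold $\beta_n$. Let $I=[a,b]$ with $0\le a\le b$. The formula $\varphi\,\mathcal U_I\,\psi$ holds at $t$ if, for some $t'\in t+I$, $\psi$ holds at $t'$ and $\varphi$ holds throughout $[t,t']$. The formula $\Diamond_I\psi$ means $\top\,\mathcal U_I\,\psi$. The formula $\Box_I\varphi$ holds at $t$ if $\varphi$ holds throughout $t+I$.

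## 3 Problem Formulation

**Definition 2 (DiSTL [1]).** State formulas $\alpha$ and DiSTL formulas $\varphi$ are given by

$$\alpha::=\top\mid\bot\mid p_n\mid\neg p_n\mid\alpha\vee\alpha\mid\alpha\wedge\alpha,$$

$$\varphi::=\alpha\mid\varphi\vee\varphi\mid\varphi\wedge\alpha\mid\Diamond_I\varphi\mid\Box_I\alpha\mid\alpha\,\mathcal U_I\,\varphi.$$

Fix $E$, and lift each interval $I$ to $\mathcal L(I)=\{v\in\mathbb R^d\mid \mathbf 0\preceq v,\ v[d]\in I\}$. The next definition is the satisfaction signal of [1, Def. 5], written in terms of sets.

**Definition 3 (Satdomain).** Put $[\![\top]\!]=\Delta$, $[\![\bot]\!]=\emptyset$, $[\![p_n]\!]=\{C\in\Delta\mid x_n(C[n])\ge\beta_n\}$ and $[\![\neg p_n]\!]=\Delta\setminus[\![p_n]\!]$. Disjunction is union and conjunction is intersection. For the temporal operators:

- $[\![\Diamond_I\psi]\!]=\Delta\cap([\![\psi]\!]\ominus\mathcal L(I))$.
- $C\in[\![\Box_I\alpha]\!]$ iff the graph of some retiming contains $C$ and lies in $[\![\alpha]\!]$ at all reference times in $C[d]+I$.
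- $C\in[\![\alpha\,\mathcal U_I\,\psi]\!]$ iff the graph of some retiming contains $C$ and a cut $C'\in[\![\psi]\!]$ with $C'-C\in\mathcal L(I)$, and lies in $[\![\alpha]\!]$ from $C$ to $C'$ inclusive.

The following result explains the definition. The main proof does not use it, and we prove it in Appendix A.

**Theorem 1 (cf. [1, Thm. 1]).** *A cut $C\in\Delta$ lies in $[\![\varphi]\!]$ iff $(E_\rho,C[d])\models\varphi$ for some retiming $\rho$ whose graph contains $C$.*

> **Main Problem.** Show that the two monitors of [1] bound $[\![\varphi]\!]$ from inside and outside, whichever boxes they use.

## 4 Offline Monitoring: Characterization and Correctness

### 4.1 Satdomains as Predecessor Sets

For $A,B\subseteq\mathbb R^d$, define

$$\mathrm{Pre}_I(A,B)=\{C\mid\text{some path in }A\text{ with duration in }I\text{ leads from }C\text{ to a point of }B\}.$$

This set is monotone in both $A$ and $B$.

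**Lemma 1.** *We have*

$$[\![\alpha\,\mathcal U_I\,\psi]\!]=\mathrm{Pre}_I([\![\alpha]\!],[\![\psi]\!]),\qquad
[\![\Box_{[a,b]}\alpha]\!]=[\![\Diamond_{[a,a]}(\alpha\,\mathcal U_{[b-a,b-a]}\top)]\!].$$

*Proof.* The first equality is Definition 3 together with (P). By (P) and the convexity of $\Delta$, both sides of the second consist of the cuts that start a path in $\Delta$ of duration $a$, followed by a path in $[\![\alpha]\!]$ of duration $b-a$. ∎

### 4.2 The Two Monitors

A *grid* consists of a finite set $\Gamma_i\subset\mathbb R$ for each axis $i$. It divides that axis into *slots*: the points of $\Gamma_i$ and the open intervals that remain. A *cell* is a product of slots, and $\kappa(C)$ is the cell containing $C$. Slots are ordered from left to right, and cells are ordered coordinatewise. Since $\kappa$ is nondecreasing on each axis, it commutes with $\max$ and $\min$.

For a cell $S$, form the open cell $S^+$ by replacing each one-point factor with the slot just to its right. Form $S^-$ in the same way using the slot to the left. A path through a point of $S$ is in $S^-$ immediately before that point and in $S^+$ immediately after it.

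For distinct cells, write $S\to T$ if $T=S^+$ or $S=T^-$. A *walk* is a sequence $S_0\to\dots\to S_k$ with $k\ge0$.

> **Algorithm 1:** $\mathrm{MoveBack}_I(\overline A,\overline B)$, for finite unions of boxes $\overline A$ and $\overline B$.
>
> 1. Take a grid in which $\overline A$ and $\overline B$ are unions of cells, such as the grid through the faces of their boxes. Call the cells inside $\overline A$ *blocks*.
> 2. For each block $S'\subseteq\overline B$, search backwards for the blocks $S$ from which a walk of blocks leads to $S'$. For each such $S$, store $S\cap(S'\ominus\mathcal L(I))$.
> 3. Return the union of the stored sets, intersected with $\Delta$.

This is [1, Alg. 1] after the boxes have been chosen. That description does not specify who owns a face shared by two blocks, or which contacts count as sharing a side. Our other two conventions settle this: each face is a cell of its own, and faces of every dimension count. A backward step across a face $F$ is the walk $F^-\to F\to F^+$ in reverse. Appendix B shows that the theorem fails if closed blocks overlap or if only facets count.

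Both monitors first eliminate Always by Lemma 1, and then recurse on the formula. For every construct except Until, they apply the set operation in Definition 3. At $\alpha\,\mathcal U_I\,\psi$, let $A$ and $B$ be the sets computed for $\alpha$ and $\psi$. They return $\mathrm{MoveBack}_I(\overline A,\overline B)$, where:

- $\mathsf{mon}_{in}$ uses any finite unions of boxes $\overline A\subseteq A$ and $\overline B\subseteq B$;
- $\mathsf{mon}_{out}$ uses any finite unions of boxes $\overline A\supseteq A$ and $\overline B\supseteq B$.

### 4.3 Paths and Walks

The main theorem uses the next lemma with $K=\mathbb R^d$. Section 5 uses it with $K=\Delta$.

**Lemma 2.** *Fix a grid.*

1. *The cells visited by a path form a walk.*
2. *Let $K\subseteq\mathbb R^d$ be convex and closed under $\max$ and $\min$. Let $S_0\to\dots\to S_k$ be a walk whose cells all meet $K$. If $C\in S_0\cap K$, $C'\in S_k\cap K$ and $C\preceq C'$, then some path from $C$ to $C'$ lies in $K\cap(S_0\cup\dots\cup S_k)$.*

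*Proof.* (1) Each coordinate takes each grid value at most once, so only finitely many points of the path lie in non-open cells. By continuity, the cell changes only at these points. At such a point, in a cell $S$, the path arrives from $S^-$ unless it starts there, and continues into $S^+$ unless it ends there.

(2) We use induction on $k$. If $k=0$ or $C=C'$, take the segment from $C$ to $C'$. The segment also works for $k=1$. In that case one of the two cells is open and convex and has the other in its closure, so it contains the interior points of the segment.

Now let $k\ge2$ and $C\prec C'$. By definition, $S\to T$ implies $S\le S^+\le T$ and $S\le T^-$. Therefore

$$S_0^+\le S_1\le S_{k-1}\le S_k^-.$$

On the segment from $C$ to $C'$, choose $P\in S_0^+$ near $C$ and $Q\in S_k^-$ near $C'$, with $C\prec P\prec Q\prec C'$. Take any $R\in S_1\cap K$ and clamp it:

$$Z=\max(P,\min(R,Q)).$$

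Then $Z\in K$. Also $P\le Z\le Q$, so $C\prec Z\prec C'$. Finally,

$$\kappa(Z)=\max(S_0^+,\min(S_1,S_k^-))=S_1.$$

Join $C$ to $Z$ by the case $k=1$, and $Z$ to $C'$ by the induction hypothesis. ∎

**Lemma 3.** *For all finite unions of boxes $\overline A$ and $\overline B$,*

$$\mathrm{MoveBack}_I(\overline A,\overline B)=\Delta\cap\mathrm{Pre}_I(\overline A,\overline B).$$

*Proof.* A cut $C$ is returned iff there is a point $C'\in\overline B$ with $C'-C\in\mathcal L(I)$ and a walk of blocks from $\kappa(C)$ to $\kappa(C')$. For $C\preceq C'$, Lemma 2 with $K=\mathbb R^d$ says that such a walk exists iff a path in $\overline A$ leads from $C$ to $C'$. ∎

In particular, the output does not depend on the grid. We can now prove the main theorem.

**Theorem 2 ([1, Thm. 3]).** *For every DiSTL formula $\varphi$, every distributed signal, and every choice of boxes in the monitors of Section 4.2,*

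$$\mathsf{mon}_{in}(\varphi)\subseteq[\![\varphi]\!]\subseteq\mathsf{mon}_{out}(\varphi).$$

*Proof.* By Lemma 1, eliminating Always preserves the satdomain. We use induction on the resulting formula. Constants and literals are computed exactly. For $\vee$, $\wedge$ and $\Diamond_I$, the monitors and the satdomain apply the same monotone operation to the sets for the operands.

For $\alpha\,\mathcal U_I\,\psi$, Lemmas 1 and 3 show that all three sets are values of the monotone operation $\Delta\cap\mathrm{Pre}_I(\cdot,\cdot)$. The satdomain takes the arguments $[\![\alpha]\!]$ and $[\![\psi]\!]$. By the induction hypothesis and the choice of boxes, $\mathsf{mon}_{in}$ takes subsets of these and $\mathsf{mon}_{out}$ takes supersets. ∎

The outer inclusion also survives any enlargement of the intermediate sets. This covers the scheme of [1, Sect. 5], which boxes every subformula.

## 5 Precision of the Two Monitors

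A remark after [1, Thm. 3] says that more boxes make both inclusions arbitrarily tight. We show that the outer one can be made an equality when the atoms switch finitely often, and that the inner one can keep a fixed gap.

Call a set *boxed* if it is the intersection of $\Delta$ with a finite union of boxes.

**Lemma 4.** *If $A$ and $B$ are boxed, there are finite unions of boxes $\overline A\supseteq A$ and $\overline B\supseteq B$ with $\mathrm{MoveBack}_I(\overline A,\overline B)=\mathrm{Pre}_I(A,B)$.*

*Proof.* Take the grid through $\mathbf 0$ and the faces of the boxes describing $A$ and $B$. Add $g\pm\varepsilon$ to $\Gamma_d$ for each $g\in\Gamma_1\cup\dots\cup\Gamma_N$. Let $\overline A$ and $\overline B$ be the unions of the cells that meet $A$ and $B$, respectively. Then $\Delta\cap\overline A=A$, $\Delta\cap\overline B=B$, and every block meets $\Delta$.

By Lemma 3 and monotonicity, it suffices to prove $\Delta\cap\mathrm{Pre}_I(\overline A,\overline B)\subseteq\mathrm{Pre}_I(A,B)$. Consider a path in $\overline A$ from $C\in\Delta$ to $X\in\overline B$, with duration in $I$. If $X=C$, then $C\in A\cap B$ and we are done. Otherwise $C\prec X$, and the block $\kappa(X)=J_1\times\dots\times J_d$ lies in $\mathbb R^d_{>0}$.

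We first move the endpoint into $\Delta$. Since $\kappa(X)$ meets $\Delta$, each interval $J_n+[-\varepsilon,\varepsilon]$ with $n\in[N]$ meets the slot $J_d$. Its finite endpoints lie in $\Gamma_d$, so it contains $J_d$. Hence some $R\in\kappa(X)\cap\Delta$ has $R[d]=X[d]$. Choose $\delta>0$ with $C+\delta\mathbf 1\prec X$, and put

$$C'=\max(C+\delta\mathbf 1,R).$$

Then $C'\in\Delta$, $C\prec C'$ and $C'[d]=X[d]$. From $R\le C'\le\max(X,R)$ we get $\kappa(C')=\kappa(X)$, so $C'\in\Delta\cap\overline B=B$.

By Lemma 2(1), a walk of blocks leads from $\kappa(C)$ to $\kappa(C')$. By Lemma 2(2) with $K=\Delta$, a path in $\Delta\cap\overline A=A$ leads from $C$ to $C'$. Its duration is that of the original path. ∎

**Theorem 3.** *Suppose each set $\{t\mid x_n(t)\ge\beta_n\}$ is a finite union of intervals. Then, for every DiSTL formula $\varphi$, all sets computed by either monitor are boxed, and the covering boxes can be chosen so that $\mathsf{mon}_{out}(\varphi)=[\![\varphi]\!]$.*

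*Proof.* Constants and literals give boxed sets, and unions and intersections preserve them. The set $\mathcal L(I)$ is a union of at most two boxes, and $\ominus$ takes two boxes to a box. So every output of MoveBack is boxed. For boxed $B$, convexity of $\Delta$ gives $\Delta\cap(B\ominus\mathcal L(I))=\mathrm{Pre}_I(\Delta,B)$, which is such an output by Lemma 4. Thus the step for $\Diamond_I$ also preserves boxed sets.

Now use the boxes of Lemma 4 at every Until. By Lemma 1 and induction, each subformula is evaluated exactly. ∎

**Example 1 (The inner monitor need not converge).** Let $N=2$, $\varepsilon=\frac12$, $x_1(t)=x_2(t)=t$, $\beta_1=2$ and $\beta_2=1$. Put

$$\varphi=(p_1\vee\neg p_2)\,\mathcal U_{[2,2]}\top,\qquad Z=(2,1,\tfrac32).$$

Every cut $C$ with $C[3]\le\frac14$ lies in $[\![\varphi]\!]$: follow the segment to $Z$ and continue in direction $\mathbf 1$.

Every witnessing path from such a $C$ passes through $Z$. Its second coordinate starts below $1$ and ends above $1$. When that coordinate equals $1$, the first must be at least $2$, and $Z$ is the only such cut.

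Suppose $\mathsf{mon}_{in}$ returned $C$. By Lemma 3, a witnessing path would lie in $\overline A$, so $\kappa(Z)^-\subseteq\overline A\subseteq\Delta$. But for small $\delta>0$ this cell contains $Z-(\delta,\delta,2\delta)$, which is outside $\Delta$. Hence $\mathsf{mon}_{in}$ misses all cuts with $C[3]\le\frac14$, whichever inscribed boxes it uses.

## 6 Conclusion

Once its boundary conventions are fixed, MoveBack computes a predecessor set exactly. This identity gives both inclusions of the Koll–Abbas theorem. For atoms that switch finitely often, the same clamping argument gives a finite choice of boxes on which the outer monitor returns the satdomain itself. The grids involved can have exponentially many cells in $N$, and we claim no improvement in running time.

## Appendix A Proof of Theorem 1

We use induction on $\varphi$. By (P), every cut $C$ lies on the graph of a retiming. For any such $\rho$, the trace $E_\rho$ takes the value $(x_n(C[n]))_{n\in[N]}$ at time $C[d]$. So $(E_\rho,C[d])\models\alpha$ iff $C\in[\![\alpha]\!]$, whichever $\rho$ is chosen. This settles the cases $\alpha$, $\psi\wedge\alpha$ and $\Box_I\alpha$. Disjunction commutes with the existential quantifier over $\rho$. Since $\Delta$ is convex, $[\![\Diamond_I\psi]\!]=[\![\top\,\mathcal U_I\,\psi]\!]$, so only Until remains.

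Suppose $\rho$ witnesses $\alpha\,\mathcal U_I\,\psi$ at $C$. Its graph contains a path in $[\![\alpha]\!]$, with duration in $I$, from $C$ to a cut $C'$ where $\rho$ witnesses $\psi$. By induction $C'\in[\![\psi]\!]$, so $C\in[\![\alpha\,\mathcal U_I\,\psi]\!]$.

Conversely, take such a path from $C$ to some $C'\in[\![\psi]\!]$. By induction, some $\rho$ witnesses $\psi$ at $C'$. Splice as in [1]: follow the segment from $\mathbf 0$ to $C$, then the path, then the graph of $\rho$. The resulting retiming still witnesses $\psi$ at $C'$, because STL does not refer to the past. It therefore witnesses $\alpha\,\mathcal U_I\,\psi$ at $C$. ∎

## Appendix B Why the Boundary Conventions Are Needed

**Cuts must lie on retimings.** Suppose $\Delta$ included the vectors of the band with some, but not all, coordinates zero. No Until formula holds at them, since no retiming passes through them. Yet for $\top\,\mathcal U_{[0,0]}\top$, the inner monitor could inscribe $[0,\varepsilon]^d$ and would return all of it.

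**Blocks must not overlap.** Let $N=2$ and $\varepsilon=2$. Let $p_1$ hold at local times $t\ge1$, and $p_2$ at local times $t\le1$. With $J=[\frac12,2]$, the closed boxes

$$[\tfrac12,1]\times[\tfrac12,1]\times J,\qquad[1,2]\times[\tfrac12,1]\times J,\qquad[1,2]\times[1,2]\times J$$

lie in $[\![p_1\vee p_2]\!]$, and consecutive ones share a facet. The first contains $C=(\frac12,1,\frac12)$ and the last contains $(\frac32,\frac32,\frac32)$. If these were blocks, the inner monitor would return $C$ for $(p_1\vee p_2)\,\mathcal U_{[1,1]}\top$. But both atoms are false immediately after $C$ on every path.

**Facets alone are not enough.** Let $N=2$ and $\varepsilon=\frac12$, and let both atoms hold exactly from local time $1$ onward. Put $\alpha=(p_1\wedge p_2)\vee(\neg p_1\wedge\neg p_2)$. The diagonal path shows that $\mathbf 0\in[\![\alpha\,\mathcal U_{[2,2]}\top]\!]$. The boxes $[0,1]^2\times[0,\frac32]$ and $[1,\infty)^2\times[\frac12,\infty)$ cover $[\![\alpha]\!]$ but meet only along an edge. The first contains no point with reference time $2$. An outer monitor that crossed only facets would therefore miss $\mathbf 0$.

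## References

1. Koll, C., Abbas, H.: Runtime monitoring of distributed cyber-physical systems without a global clock. arXiv:2608.13486 (2026)
2. Maler, O., Nickovic, D.: Monitoring temporal properties of continuous signals. In: FORMATS/FTRTFT (2004)
3. Momtaz, A., Basnet, N., Abbas, H., Bonakdarpour, B.: Predicate monitoring in distributed cyber-physical systems. International Journal on Software Tools for Technology Transfer 25 (2023)
4. Momtaz, A., Abbas, H., Bonakdarpour, B.: Monitoring signal temporal logic in distributed cyber-physical systems. In: ICCPS (2023)
5. Mattern, F.: Virtual time and global states of distributed systems. In: Parallel and Distributed Algorithms (1989)
6. Koll, C., Momtaz, A., Bonakdarpour, B., Abbas, H.: Decentralized predicate detection over partially synchronous continuous-time signals. In: RV (2023). arXiv:2308.02763
7. Henzinger, T.A., Nicollin, X., Sifakis, J., Yovine, S.: Symbolic model checking for real-time systems. Information and Computation 111 (1994)
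8. Alt, H., Godau, M.: Computing the Fréchet distance between two polygonal curves. International Journal of Computational Geometry & Applications 5 (1995)
9. Fajstrup, L.: Dipaths and dihomotopies in a cubical complex. Advances in Applied Mathematics 35 (2005)
10. Yang, Y., Huang, Y., Cao, J., Lu, J.: Understanding the timed distributed trace of a partially synchronous system at runtime. arXiv:1508.00091 (2015)
11. Bonakdarpour, B., Momtaz, A., Ničković, D., Saraç, N.E.: Approximate distributed monitoring under partial synchrony: Balancing speed and accuracy. arXiv:2408.05033 (2024)
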